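\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\setenumerate[1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\contd}[1]{\medskip\noindent\textbf{Example \ref{#1} (continued).}}

\begin{document}

\title[The limit of finite-sample learning in incomplete models]{The Limit of Finite-Sample Learning in Incomplete Models with Support and Moment Restrictions}
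\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which parameter values can be rejected by data in models defined by a support restriction and $d$ moment restrictions. Li (2026) shows that, in an irreducible model, no finite-sample test separates the identified set from the set given by the support-function inequalities. I remove the irreducibility hypothesis. For every Borel model and every convex class of data distributions, a reduction with at most $d$ steps produces support-function inequalities that no test can separate from the identified set. I give a necessary and sufficient condition under which the reduction can be skipped in all counterfactual exercises. I then characterize the largest set that is indistinguishable from the identified set. It can be strictly larger than the support-function set, even in an irreducible model with bounded data. For classes closed under reweighting, it is the zero set of a finite-dimensional concave program whose value can be estimated with error of order $\sqrt{d/n}$. In definable models, the characterization extends to counterfactual parameters with the structural parameters profiled out.
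\end{abstract}

\maketitle

\section*{Introduction}

Economic theory often restricts latent variables without pinning down outcomes. An entry game may have several equilibria, and cost minimization may bound productivity from one side only. Many such incomplete models consist of a restriction on the joint support of observed and latent variables, together with finitely many moment restrictions. The support-function approach converts them into inequalities that involve observables alone. The inequalities describe the identified set exactly when the possible values of the moment function form a closed and integrably bounded set (Ekeland, Galichon and Henry, 2010; Beresteanu, Molchanov and Molinari, 2011). Counterfactual targets such as profit or welfare are often unbounded, and this guarantee is then lost.

Li (2026) provides a substitute. Under weak conditions, the inequalities describe the \emph{moment closure} of the identified set, which consists of the parameter values at which the moments can be made arbitrarily small. If the model is \emph{irreducible}, no test at any sample size can separate the moment closure from the identified set. This theorem leaves three questions. It does not cover reducible models. It does not say whether a condition like irreducibility is needed. It is also one-sided, since it does not show that values outside the moment closure can be rejected. Li's concluding section proposes the set of all values indistinguishable from the identified set as a benchmark, and leaves its study to future work.

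This paper answers the three questions. The standing assumptions are that the model is Borel measurable and that the class of data distributions is convex.

The first part of the paper concerns irreducibility. Theorem~\ref{thm:reduction} shows that every model can be reduced, in at most $d$ steps that do not depend on the data, to a system of support-function inequalities that is indistinguishable from the identified set. Theorem~\ref{thm:transparent} shows when the reduction is unnecessary. The relevant condition, which I call \emph{transparency}, is strictly weaker than irreducibility. It is necessary and sufficient for Li's conclusion to hold for all counterfactuals at interior values.

The second part characterizes the benchmark set, which I call the \emph{finite-sample closure}. Theorem~\ref{thm:closure} shows that it is obtained by replacing the reduced support function with its bounded envelope. Inside this set no test has power above its size, and outside it some test has exponentially small errors. This gives a necessary and sufficient condition for Li's conclusion in any given model. It also shows that the support-function set is not in general the limit of what can be learned, even under irreducibility. When the class of distributions is closed under reweighting, Theorem~\ref{thm:explicit} gives an explicit formula and a finite-sample test. Theorem~\ref{thm:profile} treats counterfactual parameters when the structural parameters are unknown.

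The link between testability and total variation goes back to Kraft (1955) and Bahadur and Savage (1956); see Bertanha and Moreira (2020) for econometrics. Botosaru, Loh and Muris (2024, 2026) define identified sets through closure in total variation. They characterize these sets by optimizing over all bounded functions of the data, under a domination condition, and their 2026 paper develops inference for finitely supported data. Their models may have infinitely many restrictions, which mine may not. In return, I need neither domination nor finite support, and I obtain conditions indexed by a finite-dimensional multiplier. Larsson, Ramdas and Ruf (2026b) characterize the testability of arbitrary hypotheses in a fixed experiment through closures in the space of finitely additive measures. Larsson, Ramdas and Ruf (2026a) describe all one-observation tests of finitely many moment constraints on observed variables, and the test in Theorem~\ref{thm:explicit} is the latent-variable counterpart of their Corollary~3.5. Moment closures also appear in Schennach (2014) and Chesher, Rosen and Zhang (2026).

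Several tools are borrowed. A single reduction step is Li's, as is the idea of mixing with a distribution that satisfies the inequalities strictly. Iterating such steps is facial reduction (Borwein and Wolkowicz, 1981), and lexicographic descriptions of set-valued integrals go back to Olech (1967). The error bound in Theorem~\ref{thm:reduction} follows the argument of Robinson (1975).

\subsubsection*{Notation}
``Measurable'' means universally measurable. I set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and write $\tv{F-G}=\sup_B|F(B)-G(B)|$. Samples $Z_1,\dots,Z_n$ are i.i.d. A \emph{test} is a measurable function $\phi_n$ of the sample with values in $[0,1]$. The argument $\theta$ is dropped when it is fixed.

\subsubsection*{Overview}
Section~\ref{sec:framework} sets out the model. Section~\ref{sec:id} contains the identification results, and Section~\ref{sec:cf} extends them to counterfactual parameters with nuisance parameters. Section~\ref{sec:disc} discusses their scope. The proofs of the theorems are in the Appendix.

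\section{Theoretical Framework}\label{sec:framework}

\subsection{Structural model}
The latent variable $U\in\cU$ and the observed variable $Z\in\cZ$ satisfy
\begin{equation}\label{eq:model}
\PP[(U,Z)\in\Gamma(\theta)]=1,\qquad \E[r(U,Z;\theta)]=0,
\end{equation}
where $\theta\in\Theta$ and $r$ takes values in $\R^d$. The distribution of $Z$ is known to lie in a class $\cF$.

\begin{assumption}\label{as:basic}
The spaces $\cU$ and $\cZ$ are Polish. For each $\theta$, the set $\Gamma(\theta)$ and the function $r(\cdot,\cdot;\theta)$ are Borel. The class $\cF$ is a convex set of Borel probability measures on $\cZ$.
\end{assumption}

Fix $\theta$. Let $\cH(F)$ be the set of distributions $H$ of $(U,Z)$ with $Z$-marginal $F$, $H(\Gamma)=1$ and $\E_H\|r\|<\infty$. The attainable values of the moments are
\[
A(F)\equiv\{\E_H r:H\in\cH(F)\},\qquad K\equiv\bigcup_{F\in\cF}A(F).
\]
Mixing joint distributions gives
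\begin{equation}\label{eq:mix}
tA(F)+(1-t)A(G)\subseteq A(tF+(1-t)G),\qquad 0<t<1,
\end{equation}
so $A(F)$ and $K$ are convex. The identified set and its moment closure are
\[
\Theta_I(F)\equiv\{\theta:0\in A(F)\},\qquad \overline\Theta_I(F)\equiv\{\theta:0\in\cl A(F)\}.
\]
Let $\cF_\theta\equiv\{F\in\cF:\theta\in\Theta_I(F)\}$ and $\overline\cF_\theta\equiv\{F\in\cF:\theta\in\overline\Theta_I(F)\}$. A \emph{solution} at $\theta$ is a distribution $H\in\cH(F)$, for some $F\in\cF$, with $\E_Hr=0$. For $D\subseteq\Gamma$ and $\lambda\in\R^d$, define
\[
\gamma_D(\lambda,z)\equiv\sup\{\lambda^\top r(u,z):(u,z)\in D\},\qquad
\rho_D(z)\equiv\inf\{\|r(u,z)\|:(u,z)\in D\}.
\]
The usual support function is $\gamma_\Gamma$.

\subsection{Counterfactual augmentations}
Following Li (2026), a counterfactual exercise is a larger model of the form \eqref{eq:model}. An \emph{augmentation} at $\theta$ adds a latent variable $\tilde U$ in a Polish space $\tilde\cU$. It specifies a Borel set $\Gamma'\subseteq\cU\times\tilde\cU\times\cZ$ whose projection on $\cU\times\cZ$ is $\Gamma$, and a Borel function $\tilde m(u,\tilde u,z)$ with values in $\R^q$. The counterfactual parameter is $\tilde\theta=\E\tilde m$, so the new moment function is $r'=(r,\tilde m-\tilde\theta)$. Primes denote objects of the augmented model. I require that $A'(F)\neq\emptyset$ whenever $F\in\cF$ and $A(F)\ne\emptyset$, as Li's regularity conditions do. The \emph{range} of the augmentation is the set of $\tilde\theta$ at which the augmented model has a solution.

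\subsection{Examples}
Both examples are regressions with $\theta=(a,b)$, and in both $\cF$ contains all distributions on $\cZ$.

\begin{example}[An interval restriction written as a moment]\label{ex:interval}
This example is taken from Li (2026). Let $\cZ=\{(w,\underline y,\overline y)\in[0,1]^3:\underline y\le\overline y\}$, $\Gamma=\R\times\cZ$, $\Theta=\R^2$, and
\[
r(u,z)=\big(u-a-bw,\ w(u-a-bw),\ \one\{\underline y\le u\le\overline y\}-1\big)^\top .
\]
Here $\gamma_\Gamma\ge0$ everywhere, so the support-function inequalities exclude nothing.
\end{example}

\begin{example}[A one-sided bound]\label{ex:onesided}
Let $z=(w,y)\in[0,1]^2$, $\Gamma=\{(u,z):u\ge y\}$ and $r(u,z)=(u-a-bw)(1,w)^\top$. Let $\Theta=\{(a,b):a>0,\ a+b>0\}$. With $e(z)\equiv a+bw-y$,
\[
\gamma_\Gamma(\lambda,z)=
\begin{cases}
-(\lambda_1+\lambda_2w)\,e(z)&\text{if }\lambda_1+\lambda_2w\le0,\\
+\infty&\text{otherwise.}
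\end{cases}
\]
The data are bounded, but the moment function is not.
\end{example}

\section{Identification Analysis}\label{sec:id}

\subsection{Finite-sample closure and existing results}

\begin{definition}[Finite-sample closure]\label{def:closure}
A distribution $F$ is \emph{indistinguishable} from a set $\cP$ of distributions if $\E_F\phi_n\le\sup_{G\in\cP}\E_G\phi_n$ for every $n$ and every test $\phi_n$. The \emph{finite-sample closure} of the identified set is
\[
\Theta^*(F)\equiv\{\theta\in\Theta:F\text{ is indistinguishable from }\cF_\theta\}.
\]
\end{definition}

In Li's terminology, the moment closure is impossible to distinguish from the identified set at $\theta$ exactly when $\theta\in\Theta^*(F)$ for all $F\in\overline\cF_\theta$. Thus $\Theta^*$ is the largest enlargement of $\Theta_I$ that cannot be distinguished from it. Since $|\E_F\phi_n-\E_G\phi_n|\le n\tv{F-G}$,
\begin{equation}\label{eq:tvenough}
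\inf_{G\in\cP}\tv{F-G}=0\quad\Longrightarrow\quad F\text{ is indistinguishable from }\cP.
\end{equation}

Write $r=(r_1(z),r_2(u,z))$, where $r_1$ collects the components that do not depend on $u$. The model is \emph{reducible} at $\theta$ if, for some $\mu\ne0$, requiring $U$ to maximize $\mu^\top r_2(\cdot,Z)$ subject to the support restriction leaves $\cF_\theta$ unchanged. Otherwise it is \emph{irreducible} at $\theta$. This is Li's definition, with an invertible linear transformation of the moments left out.

\begin{known}[Li, 2026, Theorems 2 and 3]
Suppose Assumption~\ref{as:basic} holds, all sections $\{u:(u,z)\in\Gamma(\theta)\}$ are nonempty, and $\E_F\rho_\Gamma(Z)<\infty$ for all $\theta$ and all $F\in\cF$. Then
\[
\overline\Theta_I(F)=\{\theta:\E_F\gamma_\Gamma(\lambda,Z)\ge0\text{ for all }\lambda\in\R^d\}.
\]
If the model is irreducible at every $\theta$, then $\overline\Theta_I(F)\subseteq\Theta^*(F)$ for all $F\in\cF$.
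\end{known}

Li remarks, without proof, that any model can be rewritten in irreducible form. This does not follow from repeating the definition. A maximizer may fail to exist and the set of maximizers may fail to be Borel, so one step can already violate the hypotheses above. The next subsection gives a reduction that always works.

\subsection{Reduction of an arbitrary model}\label{sub:reduction}
Fix $\theta$. The reduction shrinks a subspace of moment values, the support, and the class of distributions. It starts from
\[
L_0\equiv\R^d,\qquad\Gamma_0\equiv\Gamma,\qquad\cG_0\equiv\{G\in\cF:\E_G\rho_\Gamma(Z)<\infty\}.
\]
At step $j\ge1$, look for a unit vector $\lambda_j\in L_{j-1}$ such that
\begin{equation}\label{eq:step}
\E_G\gamma_{\Gamma_{j-1}}(\lambda_j,Z)\le0\qquad\text{for all }G\in\cG_{j-1}.
\end{equation}
If there is none, stop. Otherwise choose one and set
\begin{align*}
L_j&\equiv\{m\in L_{j-1}:\lambda_j^\top m=0\},\\
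\Gamma_j&\equiv\{(u,z)\in\Gamma_{j-1}:\lambda_j^\top r(u,z)=\gamma_{\Gamma_{j-1}}(\lambda_j,z)\},\\
\cG_j&\equiv\{G\in\cG_{j-1}:\E_G\gamma_{\Gamma_{j-1}}(\lambda_j,Z)=0,\ \E_G\rho_{\Gamma_j}(Z)<\infty\}.
\end{align*}
Each step lowers the dimension by one, so there are at most $d$ steps. Denote the terminal objects by $L$, $\Gamma_*$ and $\cG_*$, and let $\gamma_*\equiv\gamma_{\Gamma_*}$. The \emph{reduced support-function set} is
\[
\tilde\Theta_*(F)\equiv\{\theta:F\in\cG_*\text{ and }\E_F\gamma_*(\lambda,Z)\ge0\text{ for all }\lambda\in L\}.
\]

\begin{theorem}\label{thm:reduction}
Suppose Assumption~\ref{as:basic} holds.
\begin{enumerate}
\item $L$, $\cG_*$ and $\tilde\Theta_*$ do not depend on the choice of the vectors $\lambda_j$. The class $\cG_*$ is empty if and only if $\cF_\theta$ is empty.
\item For every $F\in\cF$,
\[
\Theta_I(F)\subseteq\tilde\Theta_*(F)\subseteq\overline\Theta_I(F)\cap\Theta^*(F).
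\]
\item For each $\theta$ there is $\kappa<\infty$ such that, for all $F\in\cG_*$,
\[
\inf_{G\in\cF_\theta}\tv{F-G}\le\kappa\sup_{\lambda\in L,\ \|\lambda\|\le1}\big(-\E_F\gamma_*(\lambda,Z)\big).
\]
\item If $\cF=\{F\}$, then $\tilde\Theta_*(F)=\Theta_I(F)$.
\end{enumerate}
\end{theorem}

Part (ii) is the indistinguishability theorem with no irreducibility hypothesis, and part (iii) is a quantitative version. Part (iv) says that running the reduction for a single distribution recovers the identified set exactly, with no closedness or boundedness condition.

All $d$ steps may be needed. Take $\Gamma=\R^d\times\cZ$ and $r=(u_1^2,\,u_2^2+u_1,\dots,u_d^2+u_{d-1})$, a standard construction in facial reduction. At step $j$, condition \eqref{eq:step} holds only for the negative of the $j$th coordinate vector, and the step imposes $u_j=0$.

\subsection{When the reduction can be skipped}
Irreducibility is meant to express that the moments hide no support restriction. The next definition says this directly.

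\begin{definition}[Transparency]
The model is \emph{transparent} at $\theta$ if every Borel subset of $\cU\times\cZ$ that has probability zero under all solutions also has probability zero under every $H\in\cH(F)$ with $F\in\overline\cF_\theta$.
\end{definition}

\begin{theorem}\label{thm:transparent}
Suppose Assumption~\ref{as:basic} holds, and fix $\theta$.
\begin{enumerate}
\item If the model is irreducible at $\theta$, it is transparent at $\theta$.
\item If the model is transparent at $\theta$, then $\theta\in\tilde\Theta_*(F)\subseteq\Theta^*(F)$ for all $F\in\overline\cF_\theta$.
\item Suppose $\cF_\theta$ has at least two elements. The model is transparent at $\theta$ if and only if, for every augmentation and every $\tilde\theta$ in the interior of its range, the moment closure of the augmented model is impossible to distinguish from its identified set at $(\theta,\tilde\theta)$.
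\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain Li's Theorem~3.\footnote{Li's proof uses a relative interior point of an infinite-dimensional set of distributions, and such a point need not exist. The proof here works with the finite-dimensional set $K$ instead.} The converse of (i) is false. Listing a component of $r_2$ twice makes a model reducible and has no effect on transparency. By part (iii), transparency has to be checked only once, in the baseline model, and no weaker condition would cover all counterfactuals.

\subsection{Characterization of the finite-sample closure}
So far the results give subsets of $\Theta^*(F)$. A violated support-function inequality need not lead to a test, because $\gamma_*$ may be unbounded and an event of very small probability may restore the inequality. This motivates the \emph{bounded envelope}
\[
\overline\gamma(\lambda,F)\equiv\inf\Big\{\E_F\psi(Z):\ \psi\text{ bounded and measurable},\ \E_G\psi(Z)\ge\E_G\gamma_*(\lambda,Z)\text{ for all }G\in\cG_*\Big\}.
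\]

\begin{theorem}\label{thm:closure}
Suppose Assumption~\ref{as:basic} holds. For $\theta\in\Theta$ and $F\in\cF$, the following are equivalent.
\begin{enumerate}
\item $\theta\in\Theta^*(F)$.
\item $\E_F\phi_1\le\sup_{G\in\cF_\theta}\E_G\phi_1$ for every test $\phi_1$ based on one observation.
\item $\overline\gamma(\lambda,F)\ge0$ for all $\lambda\in L$.
\end{enumerate}
If they fail, there are $c>0$ and tests $\phi_n$ with $\sup_{G\in\cF_\theta}\E_G\phi_n\le e^{-cn}$ and $\E_F\phi_n\ge1-e^{-cn}$ for all $n$. In particular, the moment closure is impossible to distinguish from the identified set at $\theta$ if and only if \textup{(iii)} holds for every $F\in\overline\cF_\theta$.
\end{theorem}

\begin{remark}
Let $F\in\cG_*$. Then $\overline\gamma(\lambda,F)\ge\E_F\gamma_*(\lambda,Z)$. Equality holds if the positive part of $\gamma_*(\lambda,\cdot)$ is uniformly integrable over $\cG_*$. To see this, take for $\psi$ the truncation of $\gamma_*$ to $[-M,M]$ plus the constant $\sup_{G\in\cG_*}\E_G(\gamma_*-M)^+$, and let $M\to\infty$. At the other extreme, if $\sup_{G\in\cG_*}\E_G\gamma_*(\lambda,Z)=\infty$, then $\overline\gamma(\lambda,F)=\infty$ and the direction $\lambda$ is of no use for testing.
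\end{remark}

\begin{remark}
The converse of \eqref{eq:tvenough} can fail under Assumption~\ref{as:basic}. The following adapts Example~1.3 of Larsson, Ramdas and Ruf (2026b). Let $\Gamma=\{-1,1\}\times(0,1]$ and $r=u/z$, and let $\cF$ be the convex hull of the point masses and the uniform distribution $F$. Then $\cF_\theta$ consists of the finitely supported distributions, all at distance one from $F$. Yet (ii) holds, so no sample size suffices to reject $\theta$.
\end{remark}

\subsection{Classes closed under reweighting}
The characterization becomes explicit under one more condition.

\begin{assumption}\label{as:reweight}
If $F\in\cF$ and $G$ is a probability measure with $G\le cF$ for some constant $c$, then $G\in\cF$.
\end{assumption}

This covers the class of all distributions, the class with densities with respect to a given measure, and classes defined by finiteness of moments. Known bounds $\E_Fg(Z)\le0$ can be added as well. Appending the moment $g(z)+s$, with a new latent variable $s\ge0$, gives the same null hypothesis as imposing the bounds on $\cF$.

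Suppose $\cF_\theta\neq\emptyset$. Let $\gamma_L$ denote $\gamma_D$ for the Borel set $D=\{(u,z)\in\Gamma:r(u,z)\in L\}$. For $\lambda\in L$, define
\[
h(\lambda)\equiv\sup_{m\in K\cap L}\lambda^\top m,\qquad \Lambda\equiv\{\lambda\in L:h(\lambda)\le1\}.
\]
Under Assumption~\ref{as:reweight}, $h(\lambda)$ is the least almost sure upper bound on $\gamma_L(\lambda,Z)$ that is valid throughout $\cF$ (Lemma~\ref{lem:reweight}). When $\cF$ contains all point masses, it is simply $\sup_z\gamma_L(\lambda,z)$. The set $\Lambda$ is compact and convex. With $\chi(x)\equiv\min\{1,\max\{0,x\}\}$, put
\[
\psi_\lambda(z)\equiv\chi\big(h(\lambda)-\gamma_L(\lambda,z)\big),\qquad\lambda\in\Lambda.
\]
Fix a countable dense subset $\Lambda_0$ of the relative interior of $\Lambda$, and define
\[
\Delta(F,\theta)\equiv\inf_{G\in\cF_\theta}\tv{F-G},\qquad
\hat\Delta_n(\theta)\equiv\sup_{\lambda\in\Lambda_0}\Big\{\frac1n\sum_{i=1}^n\psi_\lambda(Z_i)-h(\lambda)\Big\}.
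\]
If $\cF_\theta=\emptyset$, set both equal to one. Below, $c_0$ is the universal constant in \eqref{eq:vc}.

\begin{theorem}\label{thm:explicit}
Suppose Assumptions~\ref{as:basic} and \ref{as:reweight} hold and $\cF_\theta\ne\emptyset$. Let $F\in\cF$.
\begin{enumerate}
\item The distance to the null hypothesis is the value of a concave program:
\[
\Delta(F,\theta)=\max_{\lambda\in\Lambda}\big\{\E_F\psi_\lambda(Z)-h(\lambda)\big\}
=\max_{\lambda\in\Lambda}\E_F\min\{1-h(\lambda),-\gamma_L(\lambda,Z)\}.
\]
\item $\theta\in\Theta^*(F)$ if and only if $\Delta(F,\theta)=0$, and this holds if and only if
\begin{equation}\label{eq:bounded}
\E_F\gamma_L(\lambda,Z)\ge0\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
\item For all $n$ and $t>0$, each of the two inequalities
\[
\Delta(F,\theta)-t\ \le\ \hat\Delta_n(\theta)\ \le\ \Delta(F,\theta)+c_0\sqrt{(d+1)/n}+t
\]
holds with probability at least $1-e^{-2nt^2}$ under $F$.
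\end{enumerate}
\end{theorem}

Condition \eqref{eq:bounded} changes the usual inequalities in two ways. Latent values with $r\notin L$ are discarded, and only directions in which the support function is bounded above are kept. By part (iii), rejecting when $\hat\Delta_n(\theta)>c_0\sqrt{(d+1)/n}+\sqrt{\log(1/\alpha)/(2n)}$ has size at most $\alpha$ for every $n$. This test is consistent against every $F$ against which any test has power above its size. Its guarantees depend on the model only through $d$.

The two examples show that neither of $\overline\Theta_I$ and $\Theta^*$ contains the other in general.

\contd{ex:interval}
The vector $\lambda_1=(0,0,1)^\top$ satisfies \eqref{eq:step}, and $\Gamma_1$ is the interval restriction. On $\Gamma_1$ the moment values form uniformly bounded compact sets. By the classical sharpness result (Li, 2026, Theorem~1), $\Theta_I(F)$ is described by the inequalities $\E_F\gamma_{\Gamma_1}(\lambda,Z)\ge0$. These involve bounded functions, so each violation can be detected. Hence $\Theta_I(F)=\tilde\Theta_*(F)=\Theta^*(F)$, while $\overline\Theta_I(F)=\R^2$.

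\contd{ex:onesided}
Let $G$ be the distribution with $Y=0$ and $W$ uniform on $[0,1]$. Then $G\in\cF_\theta$, and $\E_G\gamma_\Gamma(\lambda,Z)>0$ for all $\lambda\ne0$. So the model is irreducible at every $\theta$, and $L=\R^2$. We have $h(\lambda)<\infty$ exactly when $\lambda_1+\lambda_2w\le0$ on $[0,1]$. Thus \eqref{eq:bounded} reads
\[
\E_F[We(Z)]\ge0,\qquad\E_F[(1-W)e(Z)]\ge0.
\]
Now let $F$ have $Y=1/2$ and $W$ uniform on $[1/3,2/3]$. The support-function inequalities use the support of $W$ under $F$. They read $\E_F[(W-1/3)e(Z)]\ge0$ and $\E_F[(2/3-W)e(Z)]\ge0$. Write $\nu\equiv a+b/2-1/2$, so that $e(Z)=\nu+b(W-1/2)$. The variance of $W$ is $1/108$, and therefore
\[
\overline\Theta_I(F)=\{\theta\in\Theta:|b|\le18\nu\},\qquad
\Theta^*(F)=\{\theta\in\Theta:|b|\le54\nu\}.
\]
For a given $\nu$, the second interval for $b$ is three times as wide. A nonempty open set of parameter values, which includes $(a,b)=(0.4,0.22)$, is excluded by the support-function inequalities and cannot be rejected by any test.

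\section{Counterfactual Analysis with Nuisance Parameters}\label{sec:cf}

A hypothesis about a counterfactual parameter leaves the structural parameter free. Let \eqref{eq:model} now stand for the augmented model. Such a hypothesis has the form $F\in\bigcup_{\theta\in T}\cF_\theta$ for a subset $T$ of the parameter space, and this union is usually not convex. It can be handled without compactness or continuity in $\theta$.

\begin{assumption}\label{as:definable}
$\cU$, $\cZ$ and $\Theta$ are subsets of Euclidean spaces, and the set of all $(u,z,\theta,r(u,z;\theta))$ with $\theta\in\Theta$ and $(u,z)\in\Gamma(\theta)$ is definable in an o-minimal expansion of the real field.
\end{assumption}

By Wilkie (1996), this holds whenever the model is written with finitely many polynomials, exponentials, logarithms, inequalities, logical connectives and quantifiers over real numbers. It covers the examples above and Li's entry game with linear payoffs, with counterfactual profits as the target.

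\begin{theorem}\label{thm:profile}
Suppose Assumptions~\ref{as:basic}--\ref{as:definable} hold. There is $V<\infty$, depending only on $(\Gamma,r)$, such that the following hold for every $F\in\cF$.
\begin{enumerate}
\item For all $n$ and $t>0$, on an event of probability at least $1-e^{-2nt^2}$,
\[
\sup_{\theta\in\Theta}|\hat\Delta_n(\theta)-\Delta(F,\theta)|\le c_0\sqrt{V/n}+t.
\]
\item Let $T\subseteq\Theta$ be nonempty and let $\delta\equiv\inf_{\theta\in T}\Delta(F,\theta)$. Then $F$ is indistinguishable from $\bigcup_{\theta\in T}\cF_\theta$ if and only if $\delta=0$. If $\delta>0$ and $n>16c_0^2V/\delta^2$, some test has size and type II error at $F$ both at most $e^{-n\delta^2/8}$.
\end{enumerate}
\end{theorem}

Write the parameter as $(\theta,\tilde\theta)$ again, and let $\delta(\tilde\theta)\equiv\inf_\theta\Delta(F,(\theta,\tilde\theta))$. Set $\epsilon_n\equiv c_0\sqrt{V/n}+\sqrt{\log(1/\alpha)/(2n)}$. By part (i), with probability at least $1-\alpha$,
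\[
\{\tilde\theta:\delta(\tilde\theta)=0\}\ \subseteq\ \{\tilde\theta:\inf_\theta\hat\Delta_n(\theta,\tilde\theta)\le\epsilon_n\}\ \subseteq\ \{\tilde\theta:\delta(\tilde\theta)\le2\epsilon_n\}.
\]
The middle set is a finite-sample confidence set, and the right-hand set decreases to the left-hand set as $n$ grows. By part (ii), any confidence set of level $1-\alpha$ must cover each point of the left-hand set with probability at least $1-\alpha$. The left-hand set is therefore the exact limit of what can be learned about the counterfactual.

\begin{remark}
Assumption~\ref{as:definable} cannot be dropped. Let $\cF$ contain all distributions on $[0,1]$, and let $s_k(z)=\pm1$ according to the $k$th binary digit of $z$. Take $\Theta=\mathbb N$ and $r(z;k)=s_k(z)-1/2$. The uniform distribution $F$ has $\Delta(F,k)\ge1/4$ for all $k$, and the density $1+s_k/2$ defines some $G_k\in\cF_k$. Under $F^n$, the likelihood ratios $dG_k^n/dF^n$ are bounded and i.i.d.\ in $k$ with mean one. Their averages converge to one in $L^1$, so $F$ is indistinguishable from $\bigcup_k\cF_k$.
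\end{remark}

\section{Discussion}\label{sec:disc}

The support-function set can differ from what data reveal for two separate reasons. It may be too large because the moments hide a support restriction, and the reduction corrects this. It may be too small because some of its inequalities can be restored by events too rare to observe, and the bounded envelope corrects this. Theorem~\ref{thm:closure} shows that the two corrections together give exactly the parameter values that cannot be rejected. The second correction depends on the maintained class $\cF$. In Example~\ref{ex:onesided}, the narrower bounds can be learned if the range of the regressor is assumed to be $[1/3,2/3]$, but not if it is only observed to be so.

The results have limits. The number of moments is finite, so conditional restrictions with continuous instruments are covered only through finitely many implications. The class $\cF$ must be convex. I do not study the cost of computing $L$ and $\gamma_L$, and I have not tried to make the constants in the tests small.

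\appendix

\section{Preliminaries on Measurable Selection, Convexity and Empirical Measures}

\subsection{Standard results}
I use the following facts.

\emph{Selection} (Bertsekas and Shreve, 1978, Chapter~7). The projection on $\cZ$ of a Borel subset of $\cU\times\cZ$ is measurable, and the subset has a measurable selection defined on that projection. Given $F$, a measurable function with values in a Polish space agrees with a Borel function outside an $F$-null Borel set.

\emph{Convexity} (Rockafellar, 1970, Sections 6, 11, 13 and 23). Let $C$ be a convex subset of a subspace $M$ of $\R^d$, and take interiors relative to $M$. If $M\neq\{0\}$ and $0$ is not interior to $C$, some unit vector $\lambda\in M$ has $\lambda^\top m\le0$ on $C$. If $0$ is interior to $C$, every finite convex function on $C$ has a subgradient in $M$ at $0$. Convex sets with the same support function have the same closure and the same interior. For nonempty $C$, the distance from $0$ to $C$ is $\sup\{-\sup_{m\in C}\lambda^\top m:\lambda\in M,\ \|\lambda\|\le1\}$.

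\emph{Concentration} (McDiarmid, 1989). Suppose a function of $n$ independent variables changes by at most $1/n$ when one argument changes. Then each of its one-sided deviations from the mean exceeds $t$ with probability at most $e^{-2nt^2}$.

\emph{Uniform convergence} (Vershynin, 2018, Theorem~8.3.23; see Dudley, 2014, Chapter~5, for measurability). Let $\cS=\{S_b:b\in\R^k\}$ be a family of sets such that $\{(b,x):x\in S_b\}$ is Borel, with Vapnik--Chervonenkis (VC) dimension at most $V\ge1$. Write $\|P-Q\|_\cS\equiv\sup_{S\in\cS}|P(S)-Q(S)|$. For a universal constant $c_0$, the empirical measure $\hat P_n$ of a sample from any $P$ satisfies
\begin{equation}\label{eq:vc}
\E\|\hat P_n-P\|_\cS\le c_0\sqrt{V/n}.
\end{equation}
The sets $\{x\in\R^d:b_0+b^\top x>0\}$ have VC dimension $d+1$. Sets definable in an o-minimal expansion of the real field are Borel, and every definable family has finite VC dimension (Laskowski, 1992; van den Dries, 1998, Chapters 3 and 5).

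\subsection{Selection from essentially Borel sets}
Call $D\subseteq\Gamma$ \emph{essentially Borel} if, for every Borel probability measure $F$ on $\cZ$, there is an $F$-null Borel set $N$ such that $D\setminus(\cU\times N)$ is Borel. Such a set is measurable. Part (iii) of the next lemma is the usual interchange of supremum and integral (Hiai and Umegaki, 1977; Li, 2026, Theorem~2), proved here for this larger class of sets.

\begin{lemma}\label{lem:selection}
Let $D\subseteq\Gamma$ be essentially Borel, let $\lambda\in\R^d$, and let $F$ be a Borel probability measure on $\cZ$.
\begin{enumerate}
\item $\gamma_D(\lambda,\cdot)$ and $\rho_D$ are measurable, and $\{(u,z)\in D:\lambda^\top r(u,z)=\gamma_D(\lambda,z)\}$ is essentially Borel.
\item Let $S_0$ be a measurable set and $f$ a real measurable function on $S_0$ with $f<\gamma_D(\lambda,\cdot)$. For each $\epsilon>0$ there are a Borel set $S\subseteq S_0$ with $F(S_0\setminus S)\le\epsilon$ and a Borel map $u:S\to\cU$ such that, on $S$, $(u(z),z)\in D$, $\lambda^\top r(u(z),z)>f(z)$, and $r(u(z),z)$ is bounded.
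\item If $\E_F\rho_D<\infty$, then $\{\E_Hr:H\in\cH(F),\ H(D)=1\}$ is nonempty, and its support function at $\lambda$ is $\E_F\gamma_D(\lambda,Z)\in(-\infty,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) After an $F$-null Borel set is removed from $\cZ$, the set $D$ is Borel. The sets $\{\gamma_D(\lambda,\cdot)>c\}$ and $\{\rho_D<c\}$ are then projections of Borel sets, hence $F$-measurable. After a further null set is removed, $\gamma_D(\lambda,\cdot)$ is Borel, and so is the set of maximizers. Since $F$ is arbitrary, (i) follows.

(ii) Remove a null set so that $D$, $S_0$ and $f$ are Borel. Select from $\{(u,z)\in D:z\in S_0,\ \lambda^\top r(u,z)>f(z)\}$, and remove another null set so that the selection is Borel. Restrict it to $\{z:\|r(u(z),z)\|\le M\}$ for large $M$.

(iii) The same argument gives a selection $u_0$ of $D$ with $\|r(u_0(z),z)\|<\rho_D(z)+1$ almost everywhere, so the set is nonempty. Since $\gamma_D\ge-\|\lambda\|\rho_D$, the expectation $\E_F\gamma_D$ is well defined, and it bounds the support function from above. For the reverse inequality, apply (ii) to the integrable function $f=\min\{\gamma_D,M\}-1/M$ on the full-measure set $S_0=\{\rho_D<\infty\}$. Use $u$ on $S$ and $u_0$ elsewhere. Letting $\epsilon\to0$ shows that the support function is at least $\E_Ff$. Now let $M\to\infty$ and use monotone convergence.
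\end{proof}

\section{Proof for Theorems \ref{thm:reduction} and \ref{thm:transparent}}

By Lemma~\ref{lem:selection}(i) and induction, every $\Gamma_j$ is essentially Borel, so the reduction is well defined. Write $K_*\equiv K\cap L$. The theorems rest on two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:face}
Suppose Assumption~\ref{as:basic} holds.
\begin{enumerate}
\item For $F\in\cF$ and $H\in\cH(F)$, we have $\E_Hr\in L_j$ if and only if $F\in\cG_j$ and $H(\Gamma_j)=1$.
\item $\cG_j=\{F\in\cF:A(F)\cap L_j\ne\emptyset\}$. For $F\in\cG_j$, the support function of $A(F)\cap L_j$ is $\E_F\gamma_{\Gamma_j}(\cdot,Z)$. Hence \eqref{eq:step} says that $\lambda_j^\top m\le0$ on $K\cap L_{j-1}$.
\item If $0\notin K$, then $L=\{0\}$ and $K_*=\emptyset$. If $0\in K$, then $0$ is interior to $K_*$ relative to $L$, and
\begin{equation}\label{eq:L}
L=\{m\in\R^d:\epsilon m\in K\text{ and }-\epsilon m\in K\text{ for some }\epsilon>0\}.
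\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transparent}
Under Assumption~\ref{as:basic}, the model is transparent at $\theta$ if and only if $A(F)\subseteq L$ for all $F\in\overline\cF_\theta$.
\end{lemma}

\begin{proof}[Proof for Theorem \ref{thm:reduction}]
By Lemma~\ref{lem:face}(ii),
\begin{equation}\label{eq:reducedclosure}
\theta\in\tilde\Theta_*(F)\iff0\in\cl(A(F)\cap L).
\end{equation}
Lemma~\ref{lem:face}(iii) describes $L$ without reference to the vectors $\lambda_j$. It also shows that $K_*\ne\emptyset$ exactly when $0\in K$, that is, when $\cF_\theta\ne\emptyset$. With Lemma~\ref{lem:face}(ii) and \eqref{eq:reducedclosure}, this proves (i). Part (iv) follows, because $F\in\cG_*$ implies that $\cF_\theta$, a subset of $\{F\}$, is nonempty, while $\Theta_I(F)\subseteq\tilde\Theta_*(F)$ by \eqref{eq:reducedclosure}.

For (iii), suppose $\cG_*\ne\emptyset$ and choose $\kappa$ such that $K_*$ contains the closed ball of $L$ with center $0$ and radius $1/\kappa$. Let $F\in\cG_*$ and $m\in A(F)\cap L$. If $m=0$, then $F\in\cF_\theta$. Otherwise put $t=\kappa\|m\|$. Then $-m/t\in A(G)$ for some $G\in\cF$. By \eqref{eq:mix}, $(F+tG)/(1+t)\in\cF_\theta$, and this distribution is within $t$ of $F$ in total variation. Hence $\inf_{G\in\cF_\theta}\tv{F-G}$ is at most $\kappa$ times the distance from $0$ to $A(F)\cap L$. That distance is the supremum in (iii).

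Finally, \eqref{eq:reducedclosure} gives $\Theta_I(F)\subseteq\tilde\Theta_*(F)\subseteq\overline\Theta_I(F)$. Part (iii) and \eqref{eq:tvenough} give $\tilde\Theta_*(F)\subseteq\Theta^*(F)$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:transparent}]
\emph{Part} (i). Let $M\equiv\{0\}\times\R^{\dim r_2}$. Since $r_1$ does not depend on $u$, we have $A(F)\subseteq M$ for all $F\in\overline\cF_\theta$. By Lemma~\ref{lem:transparent}, it suffices to show $M\subseteq L$, and we may assume $M\neq\{0\}$.

Suppose $0$ is not interior to $K\cap M$ relative to $M$. Then some $\lambda=(0,\mu)\ne0$ has $\lambda^\top m\le0$ on $K\cap M$. Let $H$ be any solution, with marginal $G$. As $A(G)\subseteq K\cap M$, Lemma~\ref{lem:selection}(iii) gives
\[
\E_G\gamma_\Gamma(\lambda,Z)\le0=\E_H\lambda^\top r.
\]
Since $\lambda^\top r\le\gamma_\Gamma(\lambda,Z)$, the two are equal $H$-almost surely. So every solution maximizes $\mu^\top r_2$, and the model is reducible, contrary to the hypothesis. Hence $0$ is interior to $K\cap M$, and $M\subseteq L$ by \eqref{eq:L}.

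\emph{Part} (ii). For $F\in\overline\cF_\theta$, Lemma~\ref{lem:transparent} gives $A(F)\cap L=A(F)$. Apply \eqref{eq:reducedclosure} and Theorem~\ref{thm:reduction}(ii).

\emph{Part} (iii), \emph{only if}. Let the model be transparent, and let $\tilde\theta$ be interior to the range of an augmentation. By part (ii), it suffices to show that the augmented model is transparent at $(\theta,\tilde\theta)$.

First, $A(G)\subseteq L$ for every $G\in\cG_*$. Indeed, take $m\in A(G)\cap L$. There are $\epsilon>0$ and $G_1\in\cF$ with $-\epsilon m\in A(G_1)$. The mixture $G_2=(\epsilon G+G_1)/(1+\epsilon)$ lies in $\cF_\theta$. By \eqref{eq:mix} and Lemma~\ref{lem:transparent},
\[
\tfrac{\epsilon}{1+\epsilon}(A(G)-m)\subseteq A(G_2)\subseteq L.
\]

Next, let $\pi$ be the projection on the first $d$ coordinates. For $G\in\cG_*$, the set $\pi A'(G)$ is a nonempty convex subset of $A(G)$. Since $\Gamma'$ projects onto $\Gamma$, Lemma~\ref{lem:selection}(iii) shows that the two sets have the same support function. Hence $(\pi K')\cap L$ is a dense convex subset of $K_*$, and it contains a neighborhood of $0$ in $L$.

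Fix $m\in L$. There are $\epsilon>0$ and $t_+,t_-\in\R^q$ with $(\pm\epsilon m,t_\pm)\in K'$. Because $\tilde\theta$ is interior to the range, $K'$ contains a neighborhood of $0$ in $\{0\}\times\R^q$. In particular, $(0,-\eta t_\pm)\in K'$ for small $\eta>0$. By convexity, $\pm\frac{\eta\epsilon}{1+\eta}(m,0)\in K'$. Applying \eqref{eq:L} to the augmented model gives $L\times\R^q\subseteq L'$.

If $0\in\cl A'(F)$, then $F\in\overline\cF_\theta$, so $A'(F)\subseteq L\times\R^q\subseteq L'$. Lemma~\ref{lem:transparent} now shows that the augmented model is transparent.

\emph{Part} (iii), \emph{if}. Suppose the model is not transparent. Then there are a Borel set $B$ that is null under all solutions, some $F\in\overline\cF_\theta$, and some $H_1\in\cH(F)$ with $H_1(B)>0$. Choose $G_0,G_1\in\cF_\theta$ and a Borel set $S$ with $G_0(S)<G_1(S)$. Choose $\tilde\theta$ strictly between these two numbers, with $\tilde\theta\ne F(S)$. Augment the model by an unrestricted $\tilde u\in\R$ and
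\[
\tilde m(u,\tilde u,z)=\one_S(z)+\tilde u\,\one_B(u,z).
\]
This is an augmentation, since $\tilde u=0$ is always allowed. As $B$ is null under all solutions, the augmented null hypothesis is $\{G\in\cF_\theta:G(S)=\tilde\theta\}$. The range contains $[G_0(S),G_1(S)]$, so $\tilde\theta$ is interior to it. One of the tests $\one_S$ and $1-\one_S$ has power at $F$ above its size.

It remains to check that $0\in\cl A'(F)$. For $\epsilon\in(0,1)$, take $H_\epsilon\in\cH(F)$ with $\|\E_{H_\epsilon}r\|\le\epsilon$, and let $H=(1-\epsilon)H_\epsilon+\epsilon H_1$. Set $\tilde U$ equal to the constant $(\tilde\theta-F(S))/H(B)$. Then $\E\tilde m=\tilde\theta$, and $\E_Hr\to0$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:face}]
(i) For $j=0$, the claim holds because $\E_F\rho_\Gamma\le\E_H\|r\|<\infty$. Assume it for $j-1$. If $\E_Hr\in L_j$, then $F\in\cG_{j-1}$ and $H(\Gamma_{j-1})=1$, so
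\[
0=\E_H\lambda_j^\top r\le\E_F\gamma_{\Gamma_{j-1}}(\lambda_j,Z)\le0.
\]
Equality holds throughout. Thus $H(\Gamma_j)=1$ and $\E_F\rho_{\Gamma_j}\le\E_H\|r\|<\infty$, and so $F\in\cG_j$. Conversely, if $F\in\cG_j$ and $H(\Gamma_j)=1$, then $\E_Hr\in L_{j-1}$ and $\E_H\lambda_j^\top r=\E_F\gamma_{\Gamma_{j-1}}(\lambda_j,Z)=0$.

(ii) Combine (i) with Lemma~\ref{lem:selection}(iii).

(iii) At termination, no unit vector in $L$ is nonpositive on $K_*$. So either $L=\{0\}$, or $0$ is interior to $K_*$ relative to $L$. This gives every claim except the inclusion $\supseteq$ in \eqref{eq:L}. Suppose $\pm\epsilon m\in K$. If $m\in L_{j-1}$, then $\pm\lambda_j^\top m\le0$ by (ii), so $m\in L_j$. By induction, $m\in L$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:transparent}]
Suppose $A(F)\subseteq L$ for all $F\in\overline\cF_\theta$. Take such an $F$ and $H\in\cH(F)$, and let $m=\E_Hr\in K_*$. By Lemma~\ref{lem:face}(iii), $-\epsilon m=\E_{H_1}r$ for some $\epsilon>0$ and some $H_1\in\cH(G)$ with $G\in\cF$. The distribution $(\epsilon H+H_1)/(1+\epsilon)$ is a solution, and each of its null sets is $H$-null. So the model is transparent.

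Conversely, suppose the model is transparent, and let $F\in\overline\cF_\theta$ and $H\in\cH(F)$. By Lemma~\ref{lem:face}(i), every solution is concentrated on $\Gamma_*$. If $H(\Gamma_*)<1$, some Borel set disjoint from $\Gamma_*$ has positive $H$-probability, which contradicts transparency. Hence $\lambda_j^\top r=\gamma_{\Gamma_{j-1}}(\lambda_j,Z)$ holds $H$-almost surely for each $j$. The right side depends only on $Z$, so $\lambda_j^\top m$ is constant over $m\in A(F)$. The constant is zero because $0\in\cl A(F)$. Thus $A(F)\subseteq L$.
\end{proof}

\section{Proof for Theorem \ref{thm:closure}}

The step from one observation to $n$ observations uses the following lemma, which is proved after the theorem.

\begin{lemma}\label{lem:one}
Let $\cP$ be a convex set of Borel probability measures on $\cZ$. If $\E_F\psi\le\sup_{G\in\cP}\E_G\psi$ for every bounded Borel function $\psi$, then $F$ is indistinguishable from $\cP$.
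\end{lemma}

\begin{proof}[Proof for Theorem \ref{thm:closure}]
If $\cF_\theta=\emptyset$, then $\cG_*=\emptyset$ and $\overline\gamma(0,F)=-\infty$. All three statements fail, and $\phi_n\equiv1$ is the required test. Assume therefore that $\cF_\theta\ne\emptyset$.

Clearly (i) implies (ii). The set $\cF_\theta$ is convex by \eqref{eq:mix}, so (ii) implies (i) by Lemma~\ref{lem:one}. After an affine change of scale, (ii) fails exactly when some bounded measurable $\psi$ satisfies
\begin{equation}\label{eq:separate}
\E_F\psi<0\le\E_G\psi\qquad\text{for all }G\in\cF_\theta.
\end{equation}
To prove that (ii) and (iii) are equivalent, it is thus enough to show the following. A bounded measurable $\psi$ has $\E_G\psi\ge0$ on $\cF_\theta$ if and only if, for some $\lambda\in L$,
\begin{equation}\label{eq:multiplier}
\E_G\psi\ge\E_G\gamma_*(\lambda,Z)\qquad\text{for all }G\in\cG_*.
\end{equation}

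If \eqref{eq:multiplier} holds and $G\in\cF_\theta$, then $G\in\cG_*$ and $\E_G\gamma_*(\lambda,Z)\ge0$ by Theorem~\ref{thm:reduction}(ii). So $\E_G\psi\ge0$. Conversely, suppose $\E_G\psi\ge0$ on $\cF_\theta$, and define
\[
v(m)\equiv\inf\{\E_G\psi:G\in\cF,\ m\in A(G)\},\qquad m\in K_*.
\]
This function is bounded, it is convex by \eqref{eq:mix}, and $v(0)\ge0$. By Lemma~\ref{lem:face}(iii), it has a subgradient $\lambda\in L$ at $0$. For $G\in\cG_*$ and $m\in A(G)\cap L$, we get $\E_G\psi\ge v(m)\ge\lambda^\top m$. Taking the supremum over $m$ and using Lemma~\ref{lem:face}(ii) gives \eqref{eq:multiplier}.

Finally, if \eqref{eq:separate} holds, reject when $n^{-1}\sum_i\psi(Z_i)<\E_F\psi/2$. Since $\psi$ is bounded, the concentration inequality bounds both error probabilities by $e^{-cn}$, uniformly over $\cF_\theta$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:one}]
Let $\psi_1,\dots,\psi_p$ be bounded Borel functions. The vector $(\E_F\psi_i)_{i\le p}$ lies in the closure of the convex set $\{(\E_G\psi_i)_{i\le p}:G\in\cP\}$. Otherwise a separating hyperplane would give a linear combination of the $\psi_i$ that violates the hypothesis. So finitely many expectations under $F$ can be approximated simultaneously by one element of $\cP$.

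Fix a test $\phi_n$. Replacing it by a Borel minorant that agrees with it $F^n$-almost everywhere, and then averaging over permutations, preserves its power at $F$ and does not raise its size. We may therefore take it to be Borel and symmetric. Write $\Phi(P_1,\dots,P_n)\equiv\int\phi_n\,dP_1\cdots dP_n$, and fix $\epsilon>0$.

Choose $G_1,G_2,\ldots\in\cP$ one at a time, so that for all $0\le s<n$ and all $i_1<\dots<i_s<j$,
\[
\big|\Phi(G_{i_1},\dots,G_{i_s},G_j,F,\dots,F)-\Phi(G_{i_1},\dots,G_{i_s},F,F,\dots,F)\big|\le\epsilon.
\]
This is possible because, given $G_1,\dots,G_{j-1}$, the conditions on $G_j$ involve the expectations of finitely many bounded Borel functions. By telescoping and symmetry,
\[
\Phi(G_{i_1},\dots,G_{i_n})\ge\E_F\phi_n-n\epsilon
\]
whenever the indices are distinct.

Let $\bar G=N^{-1}\sum_{j\le N}G_j$, which belongs to $\cP$. Then $\E_{\bar G}\phi_n$ is the average of $\Phi(G_{i_1},\dots,G_{i_n})$ over all $N^n$ index vectors. The fraction of vectors with a repeated index is at most $n^2/N$, and $0\le\Phi\le1$. Hence $\E_{\bar G}\phi_n\ge\E_F\phi_n-n\epsilon-n^2/N$. Let $N\to\infty$ and $\epsilon\to0$.
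\end{proof}

\section{Proof for Theorems \ref{thm:explicit} and \ref{thm:profile}}

Assumption~\ref{as:reweight} turns the reduction into a pointwise restriction. The lemma is proved at the end of this section.

\begin{lemma}\label{lem:reweight}
Suppose Assumptions~\ref{as:basic} and \ref{as:reweight} hold and $\cF_\theta\ne\emptyset$. Let $F\in\cF$.
\begin{enumerate}
\item If $H\in\cH(F)$ and $\E_Hr\in L$, then $r(U,Z)\in L$ holds $H$-almost surely.
\item For each $\lambda\in L$, $\gamma_L(\lambda,Z)\le h(\lambda)$ holds $F$-almost surely. No smaller constant has this property for all $F\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for Theorem \ref{thm:explicit}]
Write $\Delta\equiv\Delta(F,\theta)$. Since $K_*$ is a neighborhood of $0$ in $L$, we have $h\ge0$, and $\Lambda$ is compact and convex. For $\lambda\in\Lambda$, Lemma~\ref{lem:reweight}(ii) gives
\[
\Psi(\lambda)\equiv\E_F\psi_\lambda-h(\lambda)=\E_F\min\{1-h(\lambda),-\gamma_L(\lambda,Z)\}.
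\]
So $\Psi$ is finite and concave on $\Lambda$. Its supremum over $\Lambda_0$ therefore equals its supremum over $\Lambda$.

\emph{Step 1: $\Psi\le\Delta$.} Let $H$ be a solution with marginal $G$. By Lemma~\ref{lem:reweight}, $\lambda^\top r\le\gamma_L(\lambda,Z)\le h(\lambda)$ holds $H$-almost surely. Hence
\begin{equation}\label{eq:size}
\psi_\lambda(Z)\le\chi\big(h(\lambda)-\lambda^\top r\big)\quad H\text{-a.s.},\qquad
\E_H\chi\big(h(\lambda)-\lambda^\top r\big)\le h(\lambda).
\end{equation}
Thus $\E_G\psi_\lambda\le h(\lambda)$, and $\Psi(\lambda)\le\E_F\psi_\lambda-\E_G\psi_\lambda\le\tv{F-G}$.

\emph{Step 2: $\Psi(\lambda)\ge\Delta$ for some $\lambda\in\Lambda$.} On $K_*$, define
\[
v(m)\equiv\inf\{\tv{F-G}:G\in\cF,\ m\in A(G)\}.
\]
This function is convex, takes values in $[0,1]$, and has $v(0)=\Delta$. Let $\lambda\in L$ be a subgradient at $0$, so that
\begin{equation}\label{eq:subgrad}
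\Delta+\lambda^\top m\le\tv{F-G}\qquad\text{whenever }G\in\cF\text{ and }m\in A(G)\cap L.
\end{equation}
In particular $\lambda\in\Lambda$. Write $h$ and $\gamma$ for $h(\lambda)$ and $\gamma_L(\lambda,\cdot)$, and fix $\epsilon>0$. Let $S_0\equiv\{z:h-1<\gamma(z)\le h\}$. Apply Lemma~\ref{lem:selection}(ii), with $D=\{(u,z)\in\Gamma:r(u,z)\in L\}$ and $f=\gamma-\epsilon$, to obtain $S\subseteq S_0$ and a selection $u$. Choose $G_1\in\cF$ and $m_1\in A(G_1)\cap L$ with $\lambda^\top m_1\ge h-\epsilon$. Put
\[
G\equiv F(\cdot\cap S)+F(S^c)G_1,\qquad m\equiv\E_F[r(u(Z),Z)\one_S]+F(S^c)m_1.
\]
By Assumption~\ref{as:reweight} and convexity, $G\in\cF$. Also $m\in A(G)\cap L$ and $\tv{F-G}\le F(S^c)$. So \eqref{eq:subgrad} gives
\[
\Delta\le F(S^c)-\E_F[\gamma\one_S]-F(S^c)h+\epsilon=F(S^c)+\E_F[(h-\gamma)\one_S]-h+\epsilon.
\]
On $S$ we have $\psi_\lambda=h-\gamma$. Outside $S_0$ we have $\psi_\lambda=1$ almost surely, and $F(S_0\setminus S)\le\epsilon$. The right side is therefore at most $\Psi(\lambda)+2\epsilon$. Letting $\epsilon\to0$ proves (i).

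\emph{Step 3: part} (ii). If $\Delta=0$, then $\theta\in\Theta^*(F)$ by \eqref{eq:tvenough}. If $\Delta>0$ and $\lambda$ maximizes $\Psi$, the test $\psi_\lambda$ has size at most $h(\lambda)$ and power $h(\lambda)+\Delta$. So $\theta\notin\Theta^*(F)$.

Since $\Psi(\lambda)\le-\E_F\gamma_L(\lambda,Z)$, condition \eqref{eq:bounded} implies $\Delta=0$. Conversely, suppose $\Delta=0$. For $\lambda\in\Lambda$ and $t\in(0,1)$,
\[
0\ge\Psi(t\lambda)/t=\E_F\min\{1/t-h(\lambda),-\gamma_L(\lambda,Z)\}.
\]
The integrand is at least $-h(\lambda)$ and increases as $t\downarrow0$. Monotone convergence gives \eqref{eq:bounded}.

\emph{Step 4: part} (iii). We have $\E\hat\Delta_n\ge\sup_{\Lambda_0}\Psi=\Delta$. For an upper bound, take a solution $H$ with marginal $G$. Construct i.i.d.\ triples $(Z_i,U_i^\circ,Z_i^\circ)$ with $Z_i\sim F$, $(U_i^\circ,Z_i^\circ)\sim H$ and $\PP(Z_i\ne Z_i^\circ)=\tv{F-G}$. Let $R_i\equiv r(U_i^\circ,Z_i^\circ)$, with distribution $P$ and empirical measure $\hat P_n$. By \eqref{eq:size}, almost surely and for all $\lambda\in\Lambda_0$,
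\[
\psi_\lambda(Z_i)-h(\lambda)\le\one\{Z_i\ne Z_i^\circ\}+\chi\big(h(\lambda)-\lambda^\top R_i\big)-\E\chi\big(h(\lambda)-\lambda^\top R_i\big).
\]
Because $\chi(x)=\int_0^1\one\{x>s\}\,ds$, averaging over $i$ gives
\[
\hat\Delta_n\le\frac1n\sum_{i=1}^n\one\{Z_i\ne Z_i^\circ\}+\|\hat P_n-P\|_\cS,
\]
where $\cS$ is the family of sets $\{x\in\R^d:b_0+b^\top x>0\}$. Take expectations, apply \eqref{eq:vc}, and take the infimum over $G\in\cF_\theta$. This yields
\[
\Delta\le\E\hat\Delta_n\le\Delta+c_0\sqrt{(d+1)/n}.
\]
Changing one observation changes $\hat\Delta_n$ by at most $1/n$, so the concentration inequality proves (iii).
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:profile}]
Let $\cS$ be the family of sets
\[
\{z:\text{for some }u,\ (u,z)\in\Gamma(\theta),\ Q\,r(u,z;\theta)=0\text{ and }\lambda^\top r(u,z;\theta)>b\},
\]
indexed by $\theta$, a $d\times d$ matrix $Q$, $\lambda\in\R^d$ and $b\in\R$. This family is definable, so its VC dimension is at most some finite $V\ge1$. Taking $Q$ to be the orthogonal projection on $L^\perp$ shows that $\cS$ contains every set $\{z:\gamma_L(\lambda,z;\theta)>b\}$. Since
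\[
\psi_\lambda(z)=1-\int_0^1\one\{\gamma_L(\lambda,z)>h(\lambda)-s\}\,ds,
\]
any two distributions $P_1$ and $P_2$ satisfy
\begin{equation}\label{eq:uniform}
|\E_{P_1}\psi_\lambda-\E_{P_2}\psi_\lambda|\le\|P_1-P_2\|_\cS
\end{equation}
for all $\theta$ with $\cF_\theta\ne\emptyset$ and all $\lambda\in\Lambda$. Let $\hat F_n$ be the empirical distribution. By Theorem~\ref{thm:explicit}(i) and \eqref{eq:uniform}, $|\hat\Delta_n(\theta)-\Delta(F,\theta)|\le\|\hat F_n-F\|_\cS$ for every $\theta$. Part (i) now follows from \eqref{eq:vc} and the concentration inequality.

For (ii), if $\delta=0$, apply \eqref{eq:tvenough}. If $\delta>0$, reject when $\|\hat F_n-F\|_\cS\le\delta/2$. Let $G\in\cF_\theta$ with $\theta\in T$. By Theorem~\ref{thm:explicit}(i), \eqref{eq:size} and \eqref{eq:uniform}, $\|F-G\|_\cS\ge\delta$. So rejection implies $\|\hat F_n-G\|_\cS\ge\delta/2$. Thus either kind of error requires $\hat F_n$ to be at least $\delta/2$ from the true distribution in $\|\cdot\|_\cS$. When $c_0\sqrt{V/n}<\delta/4$, this has probability at most $e^{-2n(\delta/4)^2}=e^{-n\delta^2/8}$.
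\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:reweight}]
(i) If $H(B)>0$, the $Z$-marginal of $H(\cdot\mid B)$ is at most $F/H(B)$. It therefore lies in $\cF$, and $\E_H[r\mid B]\in K$. Suppose inductively that $r\in L_{j-1}$ holds $H$-almost surely. By Lemma~\ref{lem:face}(ii), $\lambda_j^\top\E_H[r\mid B]\le0$ for every such $B$. So $B=\{\lambda_j^\top r>0\}$ is $H$-null. Since $\E_H\lambda_j^\top r=0$, we get $r\in L_j$ almost surely.

(ii) Suppose $F(\gamma_L(\lambda,Z)>h(\lambda))>0$. Lemma~\ref{lem:selection}(ii) gives a set $S$ with $F(S)>0$ and a selection on $S$ for which $r$ is bounded, $r\in L$ and $\lambda^\top r>h(\lambda)$. As $F(\cdot\mid S)\in\cF$, the conditional mean $m$ of this selection lies in $K_*$ and has $\lambda^\top m>h(\lambda)$. This contradicts the definition of $h$. Finally, if a constant $c$ bounds $\gamma_L(\lambda,Z)$ almost surely throughout $\cF$, part (i) gives $\lambda^\top m\le c$ on $K_*$. So $h(\lambda)\le c$.
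\end{proof}

\end{document}
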